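# ONE GRADIENT STEP ON A WHITENED BATCH TURNS GRADIENT EXPLOSION INTO ASSOCIATIVE RECALL IN WIDE BATCH-NORMALIZED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At initialization, batch normalization and ReLU amplify the gradient by about $\sqrt{\pi/(\pi-1)}$ per layer, yet the explosion disappears soon after training begins. We prove that one gradient step can remove it by turning the network into an associative memory. We consider wide fully connected networks with Gaussian weights, fixed affine parameters, and a whitened batch of fixed, sufficiently large size $B$. The labels are arbitrary.

In the limit of large width, depth and operator norm of the step, the layers select a single training example. For most directions of a new input relative to the batch, its representations converge to a multiple of those of the most aligned or most anti-aligned example, and its Jacobian stays bounded.

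On the batch itself, we obtain a result at finite width $n$ and depth $L$. With probability $1-Le^{-cn}$, growth by at least $1.2$ per layer is replaced by decay at rate $1-2/B$ in all but a bounded number of top layers. A relative weight change of order $(\text{fan-in})^{-1/2}$ suffices, and this order cannot be lowered at fixed depth.

## 1 INTRODUCTION

Batch normalization (Ioffe & Szegedy, 2015) fixes the scale of the forward signal at every depth, but it does not fix the scale of the backward signal. Combined with ReLU, it makes the gradient of a random network grow by a factor of approximately $1.21$ per layer (Philipp et al., 2017; Yang et al., 2019; Luther & Seung, 2019). This growth can be avoided with linear activations and orthogonal weights (Meterez et al., 2024). Ordinary networks, however, are trained without such changes.

The paper that motivates this work (Anonymous; see also Paik & Choi, 2023) asks why the explosion is only temporary. In its experiments, the variance entering each normalization layer rises while the weight norms barely move, and the gradient may even begin to vanish. Its authors attribute this to correlation between activations. They leave open an upper bound that would guarantee the decrease of the gradient.

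Other accounts rely on the growth of weight norms. Yang et al. (2019) observed that gradient scales equilibrate after one step. Mehmeti-Göpel & Wand (2024) proved that effective learning rates equalize, in a model that holds the scale-free part of the gradient constant. Rescaling a weight matrix does not change the Jacobian of a normalized layer, so norm growth cannot explain a change in that Jacobian.

One step is also known to add low-rank components to the weights. This has been studied in two-layer networks (Ba et al., 2022; Moniri & Hassani, 2026), in deep linear networks (Bhandarkar & Hanin, 2026), and through the spectra of hidden layers (Lauditi et al., 2026). We determine what these components compute when they are composed through many nonlinear normalized layers. On a whitened batch they run a winner-take-all competition between the training examples (Theorem 1). The batch becomes an attractor of forward propagation, which yields an upper bound on the gradient for depths up to exponential in the width (Theorem 2). We differentiate through the batch statistics and do not assume that the forward and backward weights are independent.

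Several ingredients come from earlier work. Associative memories with prescribed outer-product weights go back to Hopfield (1982) and, in layered form, to Domany et al. (1986). Irie et al. (2022) read gradient updates as key-value memories. Radhakrishnan et al. (2020) found recall by iterating trained autoencoders; here it occurs within one forward pass, after one step, without a reconstruction loss. The decorrelation of gradients between examples is the shattering of Balduzzi et al. (2017). Our proofs use Gaussian conditioning (Bolthausen, 2014) and the permutation-symmetry decomposition of Yang et al. (2019).

## 2 HOW ONE STEP STORES THE BATCH

Let $V=\{v\in\mathbb R^B:\sum_i v_i=0\}$, let $P$ be the orthogonal projection onto $V$, and let $p_i=Pe_i$. Write $\phi$ for ReLU and fix $\epsilon\in(0,1]$. A neuron maps its centered pre-activations $u\in V$ on the batch to

$$\sigma(u)=\sqrt{|u|^2/B+\epsilon},\qquad z(u)=u/\sigma(u),\qquad h(u)=\gamma P\phi(z(u)).$$

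The factor $P$ is the mean subtraction of the next normalization layer, which commutes with the weights. The shift parameter is zero. The scale $\gamma$ is fixed so that $\mathbb E[hh^T]=P$ for $u\sim N(0,P)$. With $D(z)=\operatorname{diag}(1_{z_i>0})$, the Jacobian is

$$\partial h=\frac{\gamma}{\sigma}\Lambda(z),\qquad \Lambda(z)=PD(z)(P-zz^T/B).$$

Let $X=(x_1,\dots,x_B)\in\mathbb R^{d\times B}$ be a centered batch. Set $n_0=d\le n$ and $n_l=n$ for $l\ge1$. The network is

$$H^0=X,\qquad U^l=W^lH^{l-1},\qquad H^l=h(U^l)\ \text{row by row},\qquad 1\le l\le L,$$

where the entries of $W^l$ are independent $N(0,1/n_{l-1})$ variables. Rows are indexed by $\alpha$ and treated as column vectors. An array with $k$ rows has norm $\|Y\|_{\rm rms}=\|Y\|_F/\sqrt k$. Jacobians of the network are measured in the corresponding operator norm.

The loss is any differentiable function of $(W^{\rm out})^TH^L$, where $W^{\rm out}\in\mathbb R^{n\times q}$ is an independent standard Gaussian matrix and $q$ is fixed. Let $\Xi^l$ be its gradient in $H^l$, among matrices with rows in $V$, and let $G^l$ be its gradient in $W^l$. We assume $\Xi^L\ne0$ almost surely. One step is

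$$W^l_+=W^l-\eta_l\frac{\|W^l\|_F}{\|G^l\|_F}G^l. \tag{1}$$

The relative step sizes $\eta_l$ may depend on the weights and gradients. The subscript $+$ denotes the updated network, and $Z^l=z(U^l_+)$.

We call the batch *whitened* if $X^TX/d$ is close to $P$. This holds for independent standard normal inputs of large dimension. It also holds exactly for any affinely independent inputs after whitening on the batch.

A new input $x$, centered by the batch mean, is evaluated in inference mode, using the statistics of the batch in the updated network:

$$h^0(x)=x,\qquad z^l_\alpha(x)=\frac{(W^l_+h^{l-1}(x))_\alpha}{\sigma(U^l_{+\alpha})},\qquad h^l_\alpha(x)=\gamma\Big(\phi(z^l_\alpha(x))-\frac1B\sum_j\phi(Z^l_{\alpha j})\Big).$$

We first fix $B\ge B_0(\epsilon)$, a sufficiently large constant, and take the limit

$$\begin{gathered}n,L\to\infty,\qquad \log L=o(n),\qquad \eta_l\sqrt{n_{l-1}}\to\infty\ \text{ for each fixed } l,\\ X^TX/d\to P,\qquad X^Tx/d\to m,\qquad |x|^2/d=O(1).\end{gathered}\tag{2}$$

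The dimension $d$ may be fixed or grow. The vector $m\in V$ lists the overlaps of $x$ with the training examples.

The limit is described by one random neuron. Take independent $u\sim N(0,P)$ and $\xi\sim N(0,I_B)$, and put

$$h=h(u),\qquad w=\Lambda(z(u))^T\xi,\qquad y=\sqrt B\,w/|w|.$$

Thus $h$ is the activation of the neuron and $y$ is its normalized gradient. By symmetry $\mathbb E[h\phi(y)^T]=c_yP$, and Lemma 1 shows that $c_y>0$. Define

$$f(m)=\mathbb E[h\,\phi(\langle m,y\rangle)]/c_y. \tag{3}$$

This map is even and positively homogeneous, and $f(p_i)=p_i$. Write $f^l$ for its iterates, and let $\operatorname{dist}(a,b)=n^{-1}\sum_\alpha\min(1,|a_\alpha-b_\alpha|)$.

**Proposition 1.** *In the limit (2), for every fixed $l\ge1$, we have $\operatorname{dist}(z^l(x),Z^lf^{l-1}(m))\to0$ in probability. If the iterates of $m$ are nonzero, then*

$$\|\partial h^l(x)/\partial x\|\le C\max_{0\le k\le l}\|\partial f^k(m)\|+o_P(1),$$

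*where $C$ depends only on $B$ and $\epsilon$.*

Proof. See Appendix A.3. □

We say that $m$ **recalls example $i$** if there are $a,C>0$, depending only on $m,B,\epsilon$, such that in the limit (2), for every fixed $l$,

$$\operatorname{dist}\big(z^l(x),\,a\,z^l(x_i)\big)\le C\,(0.8)^l+o_P(1),\qquad \|\partial h^l(x)/\partial x\|\le C+o_P(1).$$

**Theorem 1.** *There are $B_0$ and $C_0$, depending only on $\epsilon$, such that the following holds for $B\ge B_0$.*

*(a) A nonzero $m\in V$ recalls example $i$ whenever*

$$|m_i|-\max_{j\ne i}|m_j|\ge C_0\big(B^{-1/2}|m|+B^{-1/8}|m_i|\big).$$

*(b) Let the direction of $m$ be uniformly random in $V$. With probability tending to one as $B\to\infty$, $m$ recalls an example $i$ such that $m_i$ is its largest or smallest coordinate and $|m_i|=(1-o(1))\|m\|_\infty$.*

Proof. See Appendix A.4. □

For example, part (b) describes an isotropic Gaussian input when $d$ is fixed and the batch is exactly whitened.

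The following rough picture explains the theorem. Far below the output, the gradient of a neuron on example $k$ is approximately $g_k\xi_k$, where $g_k$ is its ReLU gate and $\xi_k$ is independent noise. After the step, the neuron responds to $x$ with $\sum_km_kg_k\xi_k$. The sign of this response is random, but its magnitude is larger when the gates of the large $|m_k|$ are open. ReLU converts that magnitude into a mean, and the next layer compares it with the old activations. The new overlap is approximately

$$\hat f_i(m)=\mathbb E\Big[\sqrt{m_i^2+S_i}-\sqrt{S_i}\Big],\qquad S_i=\sum_{k\ne i}\hat g_km_k^2, \tag{4}$$

where the $\hat g_k$ are independent fair bits. This expression is convex in $|m_i|$, so the leading example gains on the others in every layer.

### 2.1 WHAT HAPPENS TO THE EXPLOSION AT FINITE WIDTH?

On the training batch, the attraction is strong enough to absorb finite-width errors in every layer. The next theorem concerns training mode, in which the gradient also passes through the batch statistics.

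**Theorem 2.** *For $B\ge B_0(\epsilon)$, there are positive constants $\delta,c,C,k_0,s_0,n_*$, depending only on $B,\epsilon,q$, with the following property. Suppose $n\ge n_*$ and $\|X^TX/d-P\|_F\le\delta$. With probability at least $1-Le^{-cn}$, both statements hold.*

*(a) Before the step, $\|\Xi^{l-1}\|_F\ge1.2\,\|\Xi^l\|_F$ for $2\le l\le L$.*

*(b) For all $0\le j<k\le L-k_0$, and all step sizes satisfying $\eta_l\ge s_0/\sqrt{n_{l-1}}$ for $l\le k$,*

$$\big\|\partial H^k_+/\partial H^j_+\big\|\le C\,(1-2/B)^{k-j}.$$

Proof. See Appendix A.5. □

Part (b) bounds the operator norm, so it applies to the gradient of any subsequent loss on this batch. In the hidden layers covered by (b), the variance before normalization becomes of order $\eta_l^2n$, while the weight norm changes by a factor $1+O(\eta_l)$. For $n^{-1/2}\ll\eta_l\ll1$, we therefore obtain the three effects reported by Anonymous: rising variance, nearly constant weight norm, and a weakly vanishing gradient.

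The dependence between weights and activations is essential. If the weights are independent, centered, and independent of the activations $a_i$, the expected variance of $\sum_iW_ia_i$ is $\sigma_w^2\sum_i\operatorname{Var}(a_i)$, whatever the correlations between the $a_i$. In Eq. (24) of Anonymous, a nonzero cross term is set to zero. Restoring it gives the same variance as for independent activations. The variance rises in our theorem because the step aligns the weights with the activations.

## 3 LEARNING RATES

For gradient descent with learning rate $\lambda$, the relative step is $\eta_l=\lambda\|G^l\|_F/\|W^l\|_F$. The proof of Lemma 2 gives

$$\eta_l\sqrt{n_{l-1}}\ge c\,\lambda\,(1.2)^{L-l}\,\|\Xi^L\|_F/\sqrt n.$$

If $\lambda\|\Xi^L\|_F$ is at least an inverse polynomial in $n$, the step condition of Theorem 2 holds below the top $O(\log n)$ layers. The explosion thus supplies the step that removes it.

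LARS (You et al., 2017) prescribes $\eta_l$, and LALC (Anonymous) caps it at a constant. For $d=n$ large, any fixed positive cap lies above the threshold $s_0/\sqrt n$. Clipping therefore limits the growth of the weights and preserves the mechanism. A sufficiently small first step, as WarmUp (Goyal et al., 2017) may provide, does not trigger it.

**Proposition 2.** *Fix $B\ge B_0(\epsilon)$ and $L$. Suppose $n\to\infty$, $X^TX/d\to P$, and $\max_l\eta_l\sqrt{n_{l-1}}\to0$. With probability tending to one,*

$$\|\partial H^k_+/\partial H^j_+\|\ge(1.2)^{k-j}\qquad\text{for all }1\le j<k\le L.$$

Proof. See Appendix A.6. □

## 4 DISCUSSION & FUTURE WORKS

In our setting, the explosion ends because the network has memorized the batch. This happens for random labels as well as true ones, and the theorems do not assert that the loss decreases. A stable gradient profile early in training is therefore not, by itself, evidence that useful features have been learned.

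The results concern one step, a whitened batch, and a width that is large compared with the batch size. The constants are not optimized, and we have not tested the mechanism at practical sizes. Theorem 1 takes the limit (2) before the layer index grows, whereas Theorem 2 is uniform over layers. We do not treat later steps, fresh batches in training mode, trained affine parameters, convolutions, or residual connections. For strongly correlated data, it would be interesting to know whether the attractors become clusters of examples.

## A APPENDIX

### A.1 A SINGLE NEURON

Here and in A.4, constants depend only on $\epsilon$, and $o(1)$ refers to $B\to\infty$. Write $u=P\hat u$ with $\hat u\sim N(0,I_B)$. Abbreviate $z=z(u)$, $\Lambda=\Lambda(z)$, $D=D(z)=\operatorname{diag}(g)$ and $\hat D=D(\hat u)=\operatorname{diag}(\hat g)$. Let $\nu,\nu'$ be independent standard normal scalars, and set

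$$\vartheta=(1+\epsilon)^{-1/2},\qquad \mu=\mathbb E\phi(\nu)=(2\pi)^{-1/2},\qquad v_0=\operatorname{Var}\phi(\nu)=\frac{\pi-1}{2\pi}.$$

**Nondegeneracy.** The vector $z$ has positive density on the open ball of radius $\sqrt B$ in $V$. Almost surely $D\ne0,I$, so $PDv=0$ implies $Dv=0$. For nonzero $m,v\in V$ we obtain two facts.

- (N1) Almost surely $\Lambda m\ne0$, and hence $\langle m,y\rangle\ne0$. Indeed, $\Lambda m=0$ forces $m_k=z_k\langle z,m\rangle/B$ for some $k$, a nontrivial polynomial equation.
- (N2) The variable $v^T\Lambda m$ is not almost surely zero. Otherwise, rescaling $z$ shows that $(v^TDz)(z^Tm)=0$ on every sign chamber. Then $PDv=0$ for every nonconstant sign pattern, so $v=0$.

**Approximations.** For jointly exchangeable random vectors $Y,Y'$ and $m\in V$,

$$\mathbb E\langle m,Y\rangle\langle m,Y'\rangle=\frac{|m|^2}{B-1}\,\mathbb E\langle PY,PY'\rangle. \tag{5}$$

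We have $(\Lambda-D)m=-\mathbf 1\langle g,m\rangle/B-P\phi(z)\langle z,m\rangle/B$ and $\Pr(g_i\ne\hat g_i)\le CB^{-1/2}$. Therefore

$$\mathbb E|(\Lambda-D)m|^2\le C|m|^2/B,\qquad \mathbb E|(D-\hat D)m|^2\le C|m|^2/\sqrt B. \tag{6}$$

Moreover,

$$\mathbb E|z-\vartheta\hat u|^2+\mathbb E|w-D\xi|^2+\mathbb E|y-\sqrt2w|^2\le C. \tag{7}$$

The first term is bounded by concentration of $|u|$. The second is bounded because $\Lambda-D$ has rank at most 3 and norm at most 2. For the third, use $|y-\sqrt2w|=|\sqrt B-\sqrt2|w||$ and $\mathbb E(2|D\xi|^2-B)^2\le CB$. The latter holds because the gates have mean $1/2$ and are pairwise negatively correlated.

Each $w_i$ is conditionally Gaussian with variance at most one, $|y_i|\le\sqrt B$, and $\Pr(|w|^2<B/10)$ is exponentially small. Thus every moment of $y_i$ is bounded uniformly in $B$, as is every moment of $z_i$. By (6) and (7), the empirical law of $(z_i,y_i)$ converges in probability to the law of $(\vartheta\nu,\sqrt2\,1_{\nu>0}\nu')$. Empirical averages of continuous functions of polynomial growth converge in every $L^p$. In particular, $\gamma^2\to1/(\vartheta^2v_0)$ and

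$$\chi:=\frac{\mathbb E\|\partial h\|_F^2}{B-1}\longrightarrow\frac1{2v_0}=\frac\pi{\pi-1}>(1.2)^2. \tag{8}$$

For $t\in\{z,y\}$, define $c_t$ by $\mathbb E[h\phi(t)^T]=c_tP$, so that $c_z=1/\gamma$. On matrices $A=PAP$, with the Frobenius norm, define

$$\mathcal L_t(A)=\mathbb E\big[h\,(\Lambda(t)A^Tt)^T\big]/c_t.$$

**Lemma 1.** *The constant $c_y$ has a positive limit, $\|\mathcal L_z\|<1$ for large $B$, and $\|\mathcal L_y\|=1-3/B+o(1/B)$.*

For symmetric $A$ and $\epsilon=0$, the statement about $\mathcal L_z$ is due to Yang et al. (2019).

*Proof.* Under simultaneous permutation of rows and columns, the space splits into four orthogonal, pairwise nonisomorphic, absolutely irreducible parts:

1. the multiples of $P$;
2. the matrices $P\operatorname{diag}(a)P$ with $a\in V$;
3. the symmetric matrices with zero diagonal;
4. the antisymmetric matrices.

By Schur's lemma, $\mathcal L_t$ acts on them by scalars $\lambda_1,\dots,\lambda_4$.

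Since $\Lambda(t)t=(1-|t|^2/B)P\phi(t)$, we have $\lambda_1=0$ for $t=y$ and $0<\lambda_1<1$ for $t=z$.

For $A=P\operatorname{diag}(a)P$, write $g_t=D(t)\mathbf 1$ and let $\circ$ be the coordinatewise product. Then

$$\Lambda(t)A^Tt=P(a\circ\phi(t))-Pg_t\langle a,t\rangle/B-P\phi(t)\langle a,t\circ t\rangle/B.$$

Pair $\mathcal L_t(A)$ with $\operatorname{diag}(a)$, and use (5) and $\langle\operatorname{diag}(a),A\rangle=(1-2/B)|a|^2$. This gives

$$(1-\lambda_2)c_t(B-1)(B-2)=\mathbb E\langle h\circ Pg_t,t\rangle+\mathbb E\langle P(h\circ P\phi(t)),t\circ t\rangle.$$

The first inner product is $\langle h,\phi(t)\rangle-\bar g_t\langle h,t\rangle$, where $\bar g_t$ is the fraction of positive coordinates of $t$. We pass to the scalar limit. The scale of $h$ cancels, so we may take $h=\phi(\nu)-\mu$. With $c=\mathbb E[h\phi(t)]$,

$$B(1-\lambda_2)\to1-\frac{\mathbb E[ht]}{2c}+\frac{\operatorname{Cov}\big(h(\phi(t)-\mathbb E\phi(t)),\,t^2\big)}{c}.$$

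Here $\bar g_z\to1/2$, and $\bar g_y$ is irrelevant because $\mathbb E[ht]=0$ in that case.

- For $t=\vartheta\nu$, we have $c=\vartheta v_0$ and $\mathbb E[ht]=\vartheta/2$, and the covariance is $2v_0\vartheta^3$. The limit is $1-1/(4v_0)+2\vartheta^2>0$.
- For $t=\sqrt2\,1_{\nu>0}\nu'$, we have $c=\mu^2/\sqrt2>0$, $\mathbb E[h\phi(t)t^2]=4c$, $\mathbb E\phi(t)\,\mathbb E[ht^2]=c$ and $\mathbb Et^2=1$. The covariance is $2c$, and the limit is $3$.

Finally, the trace of $\mathcal L_t$ is $\mathbb E[\langle h,t\rangle\operatorname{tr}\Lambda(t)]/c_t$. The trace of $A\mapsto\mathcal L_t(A)^T$ is $\mathbb E[t^T\Lambda(t)h]/c_t=O(B)$. The last two parts have dimensions $B^2/2+O(B)$. Hence $\lambda_3$ and $\lambda_4$ both equal $B^{-2}\operatorname{tr}\mathcal L_t+o(1)$. This tends to $1/(4v_0)<1$ for $t=z$ and to $0$ for $t=y$. □

### A.2 THE NETWORK BEFORE AND AFTER THE STEP

Now $B$ is fixed, and constants may depend on it. Let $K_l=(H^l)^TH^l/n_l$, and let $\Delta^l$ be the gradient in $U^l$. Then

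$$\Delta^l_\alpha=\partial h(U^l_\alpha)^T\Xi^l_\alpha,\qquad \Xi^{l-1}=(W^l)^T\Delta^l,\qquad G^l=\Delta^l(H^{l-1})^T.$$

By adding unused output columns, we may assume $q\ge B$.

**Conditioning.** Write $H^{l-1}=\sqrt{n_{l-1}}\,OK_{l-1}^{1/2}$ with $O^TO=P$. Then $U^l=N^lK_{l-1}^{1/2}$, where the matrices $N^l=\sqrt{n_{l-1}}\,W^lO$ are independent and have independent $N(0,P)$ rows. The remainder of $W^l$ can be written as $\tilde W^l(I-OO^T)$, where the $\tilde W^l$ are copies of $W^l$ independent of one another, of all the $N^k$, and of $W^{\rm out}$.

The matrix $\Delta^l$ depends only on the $N^k$, on $W^{\rm out}$, and on the $\tilde W^k$ with $k>l$. For $l\ge2$, we can therefore write $(\tilde W^l)^T\Delta^l=\Gamma^{l-1}Q_{l-1}$. Here $\Gamma^{l-1}$ is a fresh $n\times q$ standard Gaussian matrix, and

$$\Pi_{l-1}:=Q_{l-1}^TQ_{l-1}=(\Delta^l)^T\Delta^l/n.$$

When $K_l$ is invertible on $V$, this yields, for $1\le l<L$,

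$$\Xi^l=H^l\Psi_l+\Gamma^lQ_l,\qquad \Psi_l=K_l^{-1}\big[(U^{l+1})^T\Delta^{l+1}-(H^l)^T\Gamma^lQ_l\big]/n. \tag{9}$$

The first identity also holds at $l=L$, with $\Gamma^L=W^{\rm out}$, $\Psi_L=0$ and $\Pi_L=Q_L^TQ_L\ne0$. All the $N^l$ and $\Gamma^l$ are independent.

Let $\mathcal E_\delta$ be the event that the following hold in every layer.

1. The empirical law of the rows of $(N^l,\Gamma^l)$ is within $\delta$ of their Gaussian law in the Wasserstein distance $\mathcal W_2$.
2. The rms operator norm of $W^l$ is at most 3, and $\sqrt n/2\le\|W^l\|_F\le2\sqrt n$.
3. For $l\ge2$ and $\delta\le\beta\le1$, every submatrix of $W^l$ with at most $\beta n$ rows and columns has norm at most $C\sqrt{\beta\log(e/\beta)}$.

For large $n$, we have $\Pr(\mathcal E_\delta)\ge1-Le^{-c(\delta)n}$. For item 1, the distance has vanishing mean and is $n^{-1/2}$-Lipschitz in the Gaussian array. Items 2 and 3 follow from standard Gaussian norm bounds and a union bound over submatrices.

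The rest of this subsection is deterministic. Assume $\mathcal E_\delta$ and $\|K_0-P\|_F\le\delta$. The symbol $o(1)$ refers to $\delta\to0$ and, where these parameters occur, $k_0,s_0\to\infty$.

**Averaging.** Suppose empirical laws converge in $\mathcal W_2$, and $|F_k(r)|\le C(1+|r|^2)$. Suppose also that, for almost every $r$ under the limit law, $F_k(r_k)\to F(r)$ whenever $r_k\to r$. Then the empirical averages of $F_k$ converge to $\mathbb EF$, by the extended continuous mapping theorem and uniform integrability. An array whose rms norm tends to zero may be included as an extra coordinate. The matrix parameters below range over compact sets. A subsequence argument therefore makes every $o(1)$ uniform in the layer, in $n$ and $L$, and in the outcome.

**Lemma 2.** *We have $K_l=P+o(1)$ for all $l$, and $\|\Xi^{l-1}\|_F^2=(\chi+o(1))\|\Xi^l\|_F^2$ for $2\le l\le L$. For $l\le L-k_0$,*

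$$W^l_+=W^l+s_l\hat\Delta^l(H^{l-1})^T/n_{l-1},\qquad s_l\asymp\eta_l\sqrt{n_{l-1}}. \tag{10}$$

*Here $\hat\Delta^l_\alpha=\partial h(U^l_\alpha)^T\xi_\alpha$, and the empirical law of $(U^l_\alpha,\xi_\alpha)$ is within $o(1)$ of the law of $(u,P\xi)$ in $\mathcal W_2$.*

*Proof.* Averaging gives $K_l=\Phi(K_{l-1})+o(1)$, where $\Phi(K)=\mathbb E[h(K^{1/2}u)h(K^{1/2}u)^T]$. We have $\Phi(P)=P$. By dominated convergence, the derivative of $\Phi$ at $P$ sends $A$ to the symmetric part of $\mathcal L_z(A)$. Lemma 1 and induction give $K_l=P+o(1)$ uniformly.

For a backward step, rescale so that $\operatorname{tr}\Pi_l=1$, and suppose $\|\Psi_l\|_F\le1$. Put $\mathcal T(\Pi)=\mathbb E[\partial h^T\Pi\,\partial h]$. Averaging with (9) gives $(H^k)^T\Gamma^k/n=o(1)$ for all $k\ge1$, and

$$(U^l)^T\Delta^l/n=\mathcal L_z^*(\Psi_l)+o(1),\qquad (\Delta^l)^T\Delta^l/n=\mathcal T(\Pi_l)+O(\|\Psi_l\|_F^2)+o(1).$$

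The $O(\cdot)$ term is positive semidefinite. By symmetry, $\operatorname{tr}\mathcal T(\Pi)=\chi\operatorname{tr}\Pi$. Hence $\operatorname{tr}\Pi_{l-1}>1$ and $\|\Psi_{l-1}\|_F\le\|\mathcal L_z\|\|\Psi_l\|_F+o(1)$. Starting from $\Psi_L=0$, induction shows that $\|\Psi_l\|_F=o(1)\sqrt{\operatorname{tr}\Pi_l}$ uniformly. Consequently,

$$\|\Xi^l\|_F^2=(1+o(1))\,n\operatorname{tr}\Pi_l,\qquad \|\Delta^l\|_F^2=(\chi+o(1))\,n\operatorname{tr}\Pi_l.$$

This proves the growth rate.

The map $\mathcal T/\chi$ preserves the trace and fixes $P$. By (N2) and compactness, $\mathcal T(\Pi)/\chi\succeq c(\operatorname{tr}\Pi)P$ for $\Pi\succeq0$ on $V$. Subtracting $c\operatorname{tr}(\cdot)P$ leaves a positive map that multiplies traces by some $\theta<1$. Thus $\mathcal T/\chi$ contracts the trace norm of traceless symmetric matrices by $\theta$, and

$$\Pi_l/\operatorname{tr}\Pi_l=P/(B-1)+O(\theta^{L-l})+o(1).$$

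Take $\xi_\alpha=-\Xi^l_\alpha\sqrt{(B-1)/\operatorname{tr}\Pi_l}$. The assertion about the empirical law follows from (9). Finally, $\|\hat\Delta^l(H^{l-1})^T\|_F\asymp\sqrt{n\,n_{l-1}}$, which gives (10). □

Set $\omega_0=1$ and $\omega_l=\omega:=\gamma c_y$ for $l\ge1$. Within a layer, write $\sigma_\alpha=\sigma(U^l_{+\alpha})$.

**Lemma 3.** *Suppose $k\le L-k_0$ and $\eta_l\sqrt{n_{l-1}}\ge s_0$ for $l\le k$. For $1\le l\le k$, the empirical law of $(H^l_\alpha,Z^l_\alpha)$ is within $o(1)$ of the law of $(h,y)$. On a set of "regular" rows of proportion $1-o(1)$, uniformly,*

$$1/\sigma_\alpha=o(1),\qquad s_l\hat\Delta^l_\alpha/\sigma_\alpha=Z^l_\alpha/\omega_{l-1}+o(1). \tag{11}$$

*Over all rows, $1/\sigma_\alpha\le\epsilon^{-1/2}$, and the array $(s_l\hat\Delta^l_\alpha/\sigma_\alpha)_\alpha$ has rms norm at most $C$.*

*Proof.* Let $M_l=(H^l)^TH^l_+/n_l$, so $M_0=P+o(1)$. By (10),

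$$U^l_+=E+s_l\hat\Delta^lM_{l-1},\qquad E=W^lH^{l-1}_+,\qquad \|E\|_{\rm rms}\le C.$$

For $M_{l-1}$ in a compact set of invertible matrices on $V$, averaging gives $M_l=F(M_{l-1})+o(1)$, where

$$F(M)=\gamma\,\mathbb E\Big[h\,\big(P\phi(\sqrt B\,M^Ty/|M^Ty|)\big)^T\Big].$$

We have $F(tP)=\omega P$ for every $t>0$. By (N1) and dominated convergence, the derivative of $F$ at $\omega P$ is $\mathcal L_y$. Lemma 1 and induction now give $M_l=\omega_lP+o(1)$ uniformly. Averaging then gives the stated empirical law.

Call a row regular if $|U^l_{+\alpha}|\ge s_l^{1/2}$ and $|E_\alpha|\le s_l^{1/4}$. Since $w\ne0$ almost surely, all but $o(n)$ rows are regular. On all rows, $s_l|\hat\Delta^l_\alpha|\le C(|U^l_{+\alpha}|+|E_\alpha|)$. Thus $s_l|\hat\Delta^l_\alpha|/\sigma_\alpha$ is at most $C(1+|E_\alpha|)$ everywhere and at most $C$ on regular rows. Dividing the formula for $U^l_+$ by $\sigma_\alpha$ gives (11). □

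**Perturbations.** In either mode, an infinitesimal perturbation propagates by

$$Y^l_\alpha=\frac\gamma{\sigma_\alpha}J_\alpha\big[(W^lY^{l-1})_\alpha+s_lA_{l-1}^T\hat\Delta^l_\alpha\big],\qquad A_l=(H^l)^TY^l/n_l.$$

In training mode, $J_\alpha=\Lambda(Z^l_\alpha)$. In inference mode, $Y^l$ has one column and $J_\alpha=1_{z^l_\alpha(x)>0}$. In both cases $\|J_\alpha\|\le1$.

Let $a_l=\|A_l\|_F$. Split $Y^l$ into two arrays, supported on the regular rows and on the other rows, and let $b_l$ and $\bar b_l$ be their rms norms. All input rows count as regular. Put $t_l=a_l+b_l+\bar b_l$. Lemma 3 gives

$$\begin{aligned}
b_l&\le Ca_{l-1}+o(1)t_{l-1},\\
\bar b_l&\le Ca_{l-1}+Cb_{l-1}+o(1)t_{l-1},\\
A_l&=\frac{\gamma}{\omega_{l-1}n}\sum_\alpha H^l_\alpha\big(J_\alpha A_{l-1}^TZ^l_\alpha\big)^T+o(1)t_{l-1}.
\end{aligned}\tag{12}$$

The second line uses item 3 of $\mathcal E_\delta$ for the block of $W^l$ joining the irregular rows of consecutive layers. In the third line, the irregular rows contribute $o(1)t_{l-1}$ by Cauchy–Schwarz, because there are $o(n)$ of them and the rows of $H^l$ are bounded.

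### A.3 PROOF OF PROPOSITION 1

In the limit (2), let $\delta\to0$ slowly enough that $\Pr(\mathcal E_\delta)\to1$ and $\|K_0-P\|_F\le\delta$. Put $m^l=(H^l)^Th^l(x)/(\omega_ln_l)$, so $m^0\to m$. By (10),

$$z^l_\alpha(x)=\big[(W^lh^{l-1}(x))_\alpha+s_l\omega_{l-1}\langle m^{l-1},\hat\Delta^l_\alpha\rangle\big]/\sigma_\alpha.$$

Lemma 3 and induction show that $\|h^l(x)\|_{\rm rms}$ is bounded for each fixed $l$. By (11), $z^l_\alpha(x)-\langle m^{l-1},Z^l_\alpha\rangle$ tends to zero in rms on the regular rows. The other rows contribute $o(1)$ to $m^l$. The subtracted batch mean also contributes $o(1)$, since $\mathbb E[h\sum_j\phi(y_j)]=c_yP\mathbf 1=0$. Hence $m^l=f(m^{l-1})+o(1)$, which proves the first assertion.

By (N1), $f$ is continuously differentiable on $V\setminus\{0\}$, with $\partial f(m)=\mathbb E[1_{\langle m,y\rangle>0}\,hy^T]/c_y$. After averaging, the last line of (12) becomes

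$$A_l/\omega_l=\partial f(f^{l-1}(m))\,A_{l-1}/\omega_{l-1}+o(1)t_{l-1}.$$

For an input perturbation of unit rms norm, we have $a_0\le C$, $b_0=1$ and $\bar b_0=0$. The chain rule and the first two lines of (12) give the second assertion. □

### A.4 PROOF OF THEOREM 1

By Proposition 1, it suffices to prove that $f^l(m)$ converges to a positive multiple of $p_i$ at rate $0.8$, and that $\sup_l\|\partial f^l(m)\|<\infty$. By homogeneity, normalize $\|m\|_\infty=1$, and put

$$R=|m|,\qquad \zeta=R/\sqrt B+B^{-1/8}.$$

We work where $\zeta$ is below a sufficiently small constant.

**Step 1: the map with independent gates.** Consider $\hat f$ from (4). With $S=\sum_{k\ne i,j}\hat g_km_k^2$,

$$\hat f_i-\hat f_j=\mathbb E\Big[\sqrt{m_i^2+S}-\sqrt{m_j^2+S}\Big]. \tag{13}$$

If $|m_i|\ge|m_j|$, this is at least $(m_i^2-m_j^2)/(2R)$. Suppose $|m_1|=1$. We claim

$$\hat f_1\ge\frac1{2R},\qquad \sum_i\hat f_i\le2R,\qquad 0\le\hat f_i\le\psi(|m_i|)\hat f_1,\qquad \psi(r):=\frac{r(1+2r)}{2+r}. \tag{14}$$

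The first bound follows by rationalizing (4). The second follows from $\hat f_i\le2\mathbb E[\hat g_im_i^2/|\hat Dm|]$, with $0/0=0$.

For the third, let $r=|m_i|$, take $S$ for the pair $(1,i)$, and write $q_t=\sqrt{t+S}$. Since $q_1+q_{r^2}\le(1+r)(q_1+q_0)$,

$$2\hat f_1=\mathbb E\Big[\frac1{q_1+q_0}+\frac1{q_{1+r^2}+q_{r^2}}\Big]\le\mathbb E\frac{2+r}{q_1+q_{r^2}},\qquad \hat f_1-\hat f_i=\mathbb E\frac{1-r^2}{q_1+q_{r^2}}.$$

These imply the claim. We will use $\psi(r)\le r$, together with

$$\psi(r)\le0.8r\quad(0\le r\le\tfrac12),\qquad 1-\psi(r)\ge1.2(1-r)\quad(\tfrac12\le r\le1). \tag{15}$$

**Step 2: a first comparison.** The symmetry $\xi\mapsto-\xi$ gives

$$f(m)=\kappa\,\mathbb E[P\phi(z)\,|\langle m,y\rangle|],\qquad \kappa=\gamma/(2c_y).$$

Testing against a unit vector in $V$ and using (5) shows that $f$ is Lipschitz, uniformly in $B$. In the same way, (5)–(7) allow us to replace $(z,y)$ by $(\vartheta\hat u,\sqrt2\hat D\xi)$ with error $O(B^{-1/4}R)$. The resulting expression is $(\kappa/\kappa_\infty)P\hat f(m)$, where $\kappa_\infty=\sqrt\pi/(\vartheta\mu)$.

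Since $f(p_1)=p_1$ and $\hat f(p_1)=e_1+O(B^{-1/2})$, we get $\kappa/\kappa_\infty=1+O(B^{-1/4})$. Also $|\hat f(m)|\le R$. Hence

$$|f(m)-P\hat f(m)|\le CB^{-1/4}R. \tag{16}$$

**Step 3: comparison of differences.** Call a pair $(i,j)$ *admissible* if $|m_i+m_j|\ge1/4$ or $R\ge B^{1/8}$. For admissible pairs, we claim

$$|(f_i-f_j)-(\hat f_i-\hat f_j)|\le C\zeta\,|m_i-m_j|/R. \tag{17}$$

The factor $|m_i-m_j|$ will let us resolve arbitrarily close contests.

Put $t=(m_i-m_j)/2$, $b=t(e_i-e_j)$, $\bar m=m-b$ and $\varphi=\phi(z_i)-\phi(z_j)$. Exchanging $i$ and $j$ gives

$$f_i-f_j=\frac\kappa2\,\mathbb E\big[\varphi\,(|\langle\bar m+b,y\rangle|-|\langle\bar m-b,y\rangle|)\big].$$

Since $y$ is a positive multiple of $w$, replacing $y$ by $\sqrt2w$ changes the difference of absolute values by at most $2|\langle b,y-\sqrt2w\rangle|$. This has $L^2$ norm $O(|t|B^{-1/2})$ by (5) and (7).

Define $\tau(a,b)=|a+b|-|a-b|$, which is 2-Lipschitz in $b$. Integrate over $\xi$, and then replace $\Lambda b$ by $Db$ using (6). For every pair, admissible or not, we obtain

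$$f_i-f_j=\frac\kappa{\sqrt\pi}\,\mathbb E[\varphi\,\tau(\Lambda\bar m,Db)]+O(|t|B^{-1/2}). \tag{18}$$

The function $\tau$ satisfies

$$|\tau(a,b)|\le2|b|,\qquad |\tau(a,b)-\tau(a',b)|\le8|b|\,|a-a'|/|a'|. \tag{19}$$

Indeed, its gradient in $a$ has norm at most $4|b|/|a|$. This proves the second bound when $|a-a'|\le|a'|/2$. Otherwise it follows from the first.

We next bound the denominators. For an admissible pair, $|\bar m|\ge cR$. Unless the mean of $\hat u$ exceeds 1, both $|D\bar m|^2$ and $|\hat D\bar m|^2$ are at least $\sum_k\bar m_k^21_{\hat u_k>1}$. By Hoeffding's inequality, this sum is at least $|\bar m|^2/10$ outside an event of probability $e^{-cR^2}$.

Discard the event that the mean exceeds 1 and, if $R\ge B^{1/8}$, also the exceptional Hoeffding event. By (19), this costs $O(|t|B^{-1/2})$. If $R<B^{1/8}$, then $|m_i+m_j|\ge1/4$, so $|D\bar m|\ge1/8$ whenever gate $i$ or $j$ is open.

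Since $R^pe^{-cR^2}$ is bounded for each $p$, there is a variable $\Upsilon$, with every moment uniformly bounded, such that $1/|D\bar m|\le\Upsilon/R$ whenever gate $i$ or $j$ is open, off the discarded events. The same holds for $\hat D$ and its gates.

When both gates are closed, the integrand in (18) vanishes. Thus (6), (19) and Hölder's inequality allow us to replace $\Lambda\bar m$ by $D\bar m$ at cost $O(|t|B^{-1/2})$. The new integrand vanishes unless $g_i\ne g_j$, and then

$$\tau(D\bar m,Db)=\frac{4t\bar m_i(g_i-g_j)}{|D(\bar m+b)|+|D(\bar m-b)|}=O(|t|\Upsilon/R).$$

Finally, replace $(D,z,\kappa)$ by $(\hat D,\vartheta\hat u,\kappa_\infty)$. The event that gate $i$ or $j$ changes has probability $O(B^{-1/2})$, so it contributes $O(|t|B^{-1/4}/R)$. Off this event, both denominators are at least $2R/\Upsilon$, and by (6) their difference has $L^2$ norm $O(B^{-1/4}R)$. This gives the same error. The replacements of $z$ and $\kappa$ cost no more. The resulting expectation equals (13), which proves (17).

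We deduce

$$\|f(m)-P\hat f(m)\|_\infty\le C\zeta/R,\qquad |f(m)-P\hat f(m)|\le C\zeta. \tag{20}$$

For the first bound, assume $m_1=1$ by evenness. Every index with $m_i\ge-3/4$ is admissible with 1. Every other index is admissible with an index $j$ satisfying $|m_j|\le R/\sqrt B<1/4$. Apply (17) along these chains, and use that the error vector has mean zero.

For the second bound, use (16) if $R<B^{1/8}$. Otherwise, sum the squares of (17) over all pairs.

**Step 4: selection of a winner.** Suppose

$$m_1=1,\qquad -\tfrac12\le m_i<1\quad(i\ne1). \tag{21}$$

Let $m'=f(m)/f_1(m)$ and $I=\{i:m_i>1/2\}$. By (14) and (20),

$$f_1=(1+O(\zeta))\hat f_1,\qquad m'_i=\hat f_i/\hat f_1+O(\zeta).$$

For small $\zeta$, equations (14), (15), (17) and (20) give three conclusions.

- If $i\notin I$, then $|m'_i|\le0.4+O(\zeta)\le1/2$.
- If $i\in I$, then $m'_i\ge-1/2$ and $1-m'_i\ge1.1(1-m_i)$.
- The norm satisfies $|m'|\le(1+C\zeta)(\sqrt{|I|}+0.8R)+C\zeta R\le2\sqrt{|I|}+0.9R$.

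Thus (21) is preserved and $I$ never grows. If $R_0$ is the initial norm, then $|I|\le4R_0^2$, so induction gives $R\le40R_0$ at every iteration. In particular, $\zeta$ stays small if it starts sufficiently small.

After finitely many iterations, $I=\{1\}$, and later $R\le21$. From then on, (14)–(16) show that $r=|m-e_1|$ satisfies $r'\le0.8r+CB^{-1/4}$. Hence all sufficiently late normalized iterates satisfy $|m-e_1|\le CB^{-1/4}$.

**Step 5: exact convergence.** Suppose $|m-e_1|\le CB^{-1/4}$, and apply (18) with $i,j\ne1$. Since $\tau(e_1,Db)=0$, equations (6) and (19) show that the event $g_1=1$ contributes $O(|t|B^{-1/4})$. On the event $g_1=0$, use $|\tau|\le|m_i-m_j|\sqrt{g_i+g_j}$. We obtain $|f_i-f_j|\le(\theta+o(1))|m_i-m_j|$, where

$$\theta=\frac1{2\mu}\mathbb E\Big[|\phi(\nu)-\phi(\nu')|\sqrt{1_{\nu>0}+1_{\nu'>0}}\Big]=\frac{\mu+\sqrt2(\sqrt2-1)\mu}{2\mu}=\frac{3-\sqrt2}2<0.8.$$

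Write the unnormalized iterates as $a_lp_1+v_l$, where $v_l\in V$ has first coordinate zero. Summing over pairs gives $|v_{l+1}|\le0.8|v_l|$. Since $f$ is Lipschitz and fixes $a_lp_1$, we also have $|a_{l+1}-a_l|\le C|v_l|$. At the start of this phase, $|v_l|\le CB^{-1/4}a_l$. The iterates therefore converge at rate $0.8$ to $ap_1$ with $a>0$.

The same inequality shows that $\partial f(p_1)$ induces a map of norm at most $0.8$ on $V/\mathbb Rp_1$. By homogeneity, $\partial f(m)m=f(m)$. By continuity, the induced maps $V/\mathbb Rf^l(m)\to V/\mathbb Rf^{l+1}(m)$ eventually have norm at most $0.9$.

Decompose a propagated tangent vector into a multiple of $f^l(m)$ and an orthogonal part. The orthogonal part decays geometrically, and it bounds the increments of the coefficient up to a constant. Hence $\sup_l\|\partial f^l(m)\|<\infty$.

**Step 6: the first iteration.** Take any $m$ with small $\zeta$, and relabel so that $|m_1|=1$. Equations (14) and (20) give

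$$f_1/\hat f_1=1+O(\zeta),\qquad -C\zeta\le f_j/\hat f_1\le|m_j|+C\zeta,\qquad |f(m)|\le CR\hat f_1. \tag{22}$$

If $f(m)$ has a unique largest coordinate, then after normalization it satisfies (21) for that coordinate and has norm $O(R)$. Steps 4 and 5 then apply. In part (a), the hypothesis says that the gap is at least $C_0\zeta$. For large $C_0$, this makes $\zeta$ small and makes $f_i$ the unique largest coordinate. This proves (a).

In part (b), with probability tending to one, $R\asymp\sqrt{B/\log B}$ and the coordinates of $m$ are distinct. Then $R>B^{1/8}$ and $\zeta=o(1)$. By (22), any maximizer of $f_i$ has $|m_i|\ge1-C\zeta$. Among such coordinates of the same sign, (13) and (17) show that $f_i$ is strictly increasing in $|m_i|$. So only the largest and smallest coordinates of $m$ can win.

It remains to exclude a tie. For $|m_i|>1/2$ and $j\ne i$, the derivative of $f_i-f_j$ in the direction $p_i$ is

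$$\kappa\,\mathbb E[\varphi\,\operatorname{sign}\langle m,w\rangle\,y_i]=\frac{2\kappa}{\sqrt\pi}\,\mathbb E\Big[\varphi\,g_i\frac{(\Lambda m)_i}{|\Lambda m|}\Big]+O(B^{-1/2}).$$

Here we replaced $y_i$ by $\sqrt2g_i\xi_i$ using (7) and integrated over $\xi$.

As in Step 3, $|Dm|\ge cR$ outside an event of probability $Ce^{-cB^{1/4}}$. By (6), replacing $\Lambda m/|\Lambda m|$ by $Dm/|Dm|$ therefore costs $O(B^{-1/2})=o(1/R)$. Also $R/|Dm|\to\sqrt2$ in probability, uniformly over these $m$, and $\mathbb E[\varphi g_i]\to\vartheta\mu/2$. The derivative is thus $(\sqrt2m_i+o(1))/R\ne0$.

By the implicit function theorem, the ties in this region have Lebesgue measure zero. They form a cone, so they also have measure zero on the sphere. This proves (b). □

### A.5 PROOF OF THEOREM 2

Part (a) follows from Lemma 2 and (8), once $B$ is large and $\delta$ is small.

For part (b), use (12) in training mode. By (N1), $\Lambda(\cdot)$ is almost surely continuous at $y$. Lemma 3 and averaging therefore turn the last line of (12) into

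$$A_l=(\omega/\omega_{l-1})\,\mathcal L_y(A_{l-1})+o(1)t_{l-1}.$$

The first layer contributes a bounded factor. For $l\ge2$, we have the entrywise inequality

$$\begin{pmatrix}a_l\\ b_l\\ \bar b_l\end{pmatrix}\le\left[\begin{pmatrix}\|\mathcal L_y\|&0&0\\ C&0&0\\ C&C&0\end{pmatrix}+o(1)\,\mathbf 1\mathbf 1^T\right]\begin{pmatrix}a_{l-1}\\ b_{l-1}\\ \bar b_{l-1}\end{pmatrix},$$

with the same $o(1)$ in every layer. By Lemma 1, the triangular matrix has spectral radius below $1-2/B$ for large $B$. Fix $\delta$ small and $k_0,s_0$ large enough that the perturbed matrix also has spectral radius below $1-2/B$. Its $r$th power then has norm at most $C(1-2/B)^r$.

Since $t_j\le C\|Y^j\|_{\rm rms}$ and $\|Y^k\|_{\rm rms}\le t_k$, part (b) follows. The event $\mathcal E_\delta$ does not depend on the step sizes, so the conclusion holds for all of them simultaneously. □

### A.6 PROOF OF PROPOSITION 2

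Work on $\mathcal E_\delta$ with $\delta\to0$ slowly. The rms operator norm of $W^l_+-W^l$ is at most $2\eta_l\sqrt{n_{l-1}}\to0$. Since $h$ is Lipschitz and $L$ is fixed, $\|U^l_+-U^l\|_{\rm rms}\to0$ in every layer. The Jacobian $\partial h$ is bounded and continuous almost everywhere. Averaging with (9) therefore gives

$$\sum_\alpha\big|(\partial h(U^l_{+\alpha})-\partial h(U^l_\alpha))^T\Xi^l_\alpha\big|^2=o(\|\Xi^l\|_F^2).$$

By downward induction, backpropagating the old gradient $\Xi^k$ through the updated network produces $\Xi^j$ up to an error of norm $o(\|\Xi^j\|_F)$. By Lemma 2, its norm has grown by $\chi^{(k-j)/2}+o(1)$. By (8), this eventually exceeds $(1.2)^{k-j}$. □
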